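# Size and degree of rank tests for partial detectability of linear descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaiswal, Berger and Tomar characterized partial detectability of a descriptor system with $n$ semistates by a rank test with $n^2$ columns, linear in the coefficient matrices. We study how far tests of the same form, which compare the rank of a matrix before and after appending rows, can be shrunk if their entries may be arbitrary polynomials of degree $\delta$. The size of a test is its number of columns plus its number of parameters. For real or complex systems with at least $2n$ equations, the least size at $\delta=1$ is $n^2-n+O(1)$. For systems with more than $n$ equations, a test of degree $\delta\le n$ that is invariant under recombination of the equations has size at least $(n-\delta)^2/2-2n$, while constant size is attained at $\delta=n$. State space systems obey a different law. Among tests that hold for complex coefficients, the least size for $\delta<n$ lies between $(n-\delta)^2/(6\delta)$ and $n\lceil n/\delta\rceil+1$, even with one output and one functional.

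**Index Terms.** Descriptor systems, partial detectability, rank tests, lower bounds, nilpotent matrices.

## I. Introduction

The object of this paper is the descriptor system
$$E\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad z=Kx, \tag{1}$$
with $E,A\in\mathbb F^{m\times n}$, $C\in\mathbb F^{p\times n}$ and $K\in\mathbb F^{r\times n}$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, $n\ge2$ and $r\ge1$. Solutions are understood as in [1], and the pencil $\lambda E-A$ may be singular.

The system is *partially detectable* if $u=0$ and $y=0$ imply $z(t)\to0$. We call it *partially observable* if they imply $z=0$. Neither property involves $B$ or $D$, so we set both to zero and write $\Sigma=(E,A,C,K)$.

For $K=I$, detectability is decided by the Hautus test [2], which has $n$ columns. For general $K$ and $E=I$, it was proposed to check whether appending $K$ raises the rank of the Hautus matrix [3], [4]. Jaiswal, Berger and Tomar [1] showed that this can give the wrong answer in the presence of Jordan blocks. Their replacement is linear in $\Sigma$ and has $n^2$ columns. For $E=I$ they also gave a version with $n$ columns and entries of degree $n$.

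Later, Montanari, Duan and Motter [5] identified Jordan structures for which the original test for functional observability survives. Fernando [6] gave eigenvalue criteria for state space systems with arbitrary Jordan structure. These works establish or refute particular tests. We know of no published lower bound for tests with arbitrary polynomial entries.

The two tests in [1] suggest that columns can be traded for degree. We prove the following for tests of the same form, as specified in Definition 1.

1. **Degree one.** If $m\ge2n$, the least size is $n^2-n+O(1)$. The linear test of [1] is therefore optimal to leading order.
2. **Higher degree.** Let $m>n$, and let the test be invariant under recombination of the equations, as the linear test of [1] is. Then degree $o(n)$ still requires size $(\tfrac12-o(1))n^2$. Degree $n$ permits constant size.
3. **State space systems.** Here the trade is possible. For tests that hold over $\mathbb C$, the least size is $\Theta(n^2/\delta)$ in the range $\delta\le(1-\gamma)n$, for any fixed $\gamma>0$.

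Section II defines rank tests and proves a counting lemma. Section III treats descriptor systems and Section IV state space systems. Section V evaluates the bounds, and Section VI lists what remains open.

We write $\bar{\mathbb C}^+$ for the closed right half-plane, $e_i$ for the unit vectors, and $\chi_F(\tau)=\det(\tau I-F)$. The nilpotent Jordan block $J$ satisfies $Je_1=0$ and $Je_{i+1}=e_i$. A matrix similar to $J$ is *regular nilpotent*. A set is *definable* if it is semialgebraic (for $\mathbb F=\mathbb R$) or constructible (for $\mathbb F=\mathbb C$). *Generic* means lying in a dense Zariski open set. For the facts from dimension theory that we use, see [7], [8].

## II. Preliminaries

Put $\mathcal E=\begin{bmatrix}E\\0\end{bmatrix}$ and $\mathcal A=\begin{bmatrix}A\\C\end{bmatrix}$. A *chain of length $l$ at $\lambda$* is a sequence $x_1,\dots,x_l\in\mathbb C^n$ with
$$(\lambda\mathcal E-\mathcal A)x_1=0,\qquad \mathcal Ex_i+(\lambda\mathcal E-\mathcal A)x_{i+1}=0\quad(1\le i<l). \tag{2}$$
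With $x(\tau)=\sum_i x_i\tau^{i-1}$ and $\Pi(\tau)=(\lambda+\tau)\mathcal E-\mathcal A$, this reads $\Pi(\tau)x(\tau)\equiv0 \pmod{\tau^l}$.

**Lemma 1** ([1, Thm. 1], building on [9]). *System (1) is partially detectable if, and only if, $Kx_l=0$ for every chain at every $\lambda\in\bar{\mathbb C}^+$. It suffices to consider $l\le n$.*

The result is stated in [1] for real matrices. Its proof rests on the Kronecker form and applies equally to complex ones.

**Definition 1.** Fix $\mathbb F$ and the dimensions of the system. A *rank condition* has the form
$$\forall\,\theta\in\Theta:\quad \operatorname{rank}G(\theta,\Sigma)=\operatorname{rank}\begin{bmatrix}G(\theta,\Sigma)\\H(\theta,\Sigma)\end{bmatrix}. \tag{3}$$
Here $\Theta$ is any subset of $\mathbb F^k$. The matrices $G,H$ have $N$ columns and any number of rows, and their entries are polynomials over $\mathbb F$ in $\theta$ and $\Sigma$. The *size* of the condition is $k+N$.

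A *test* is a finite list of rank conditions, and $\Sigma$ *passes* if all of them hold. The size of the test is the largest size in the list. A test is

- of *degree $\delta$* if all entries have total degree at most $\delta$ in $\Sigma$, with no restriction on the degree in $\theta$;
- *exact* if precisely the partially detectable systems pass;
- *valid* if all partially observable systems pass and all systems that are not partially detectable fail;
- *invariant* if each $\ker G(\theta,\Sigma)$ is unchanged when $(E,A)$ is replaced by $(SE,SA)$ with $S$ invertible.

Every exact test is valid, and so is every test that characterizes partial observability. Parameters must be counted in the size, because otherwise a kernel vector could be moved into $\theta$, leaving $N=1$.

The test of [1, Thm. 1] takes for $G$ the coefficient matrix of (2) with $l=n$. Over $\mathbb C$ it is exact and invariant, with degree one and size $n^2+1$. Separating real and imaginary parts turns any complex test into a real one of at most twice the size.

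All our lower bounds start from the following observation.

**Lemma 2.** *Let every system in a nonempty definable set $X$ fail a test of size $s$ and degree $\delta$. Then there are a condition (3) of the test, $\theta\in\Theta$ and $v\in\mathbb F^N$ such that the maps $g=G(\theta,\cdot)v$ and $h=H(\theta,\cdot)v$ have these properties:*

*(a) $g$ has degree at most $\delta$, and every system with $g=0$ and $h\ne0$ fails the test.*

*(b) The set $Y=\{\Sigma\in X: g(\Sigma)=0,\ h(\Sigma)\ne0\}$ is nonempty, and $\dim Y\ge\dim X-s+1$.*

*Proof.* Condition (3) says that $\ker G\subseteq\ker H$, so (a) holds for any choice.

For each condition, consider the triples $(\Sigma,\theta,[v])\in X\times\mathbb F^k\times\mathbb P^{N-1}$ with $Gv=0$ and $Hv\ne0$. Call a pair $(\theta,[v])$ *small* if the fiber over it has dimension less than $\dim X-s+1$. The pairs range over a space of dimension at most $s-1$. Hence the triples over small pairs form a definable set of dimension less than $\dim X$.

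There are finitely many conditions, so some $\Sigma_0\in X$ occurs in no such triple. Since $\Sigma_0$ fails, it occurs in a triple with $\theta\in\Theta$. That triple provides (b). ∎

We also use two standard facts. The regular nilpotent $n\times n$ matrices form a manifold of dimension $n^2-n$. The invariant subspaces of such a matrix $F$ are exactly the spaces $\ker F^j$.

In the constructions below, unused rows of $E$, $A$, $C$ and $K$ are zero.

## III. Tests for descriptor systems

### A. Degree one

The first lower bound follows tangent directions, as lower bounds for determinantal complexity do [10].

**Theorem 1.** *If $m\ge2n$, every valid test of degree one has size at least $n^2-n+1$. For every $m$ there is an exact invariant test of degree one whose size is at most $n^2-n+2$ over $\mathbb C$, and at most $n^2-n+4$ over $\mathbb R$.*

*Proof. Lower bound.* Consider the systems
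$$\dot x=Fx,\qquad P\dot x=Qx,\qquad y=0,\qquad z=Kx,$$
with $F,P,Q\in\mathbb F^{n\times n}$. Let $X$ consist of those in which $F$ is regular nilpotent, $Q=PF$, and $K=e_1^\top F^{n-1}\neq0$. This is a manifold of dimension $2n^2-n$, parametrized by $(F,P)$. Since $KF=0$, the functional $z$ can be a nonzero constant. So every member of $X$ fails the test.

Apply Lemma 2. Choose a submanifold of $Y$ of dimension $\dim Y$, a point $\Sigma_0=(F,P,Q,K)$ on it, and let $T$ be the tangent space there. It suffices to prove $\dim T\le n^2$.

An element of $T$ is determined by its components $(\hat F,\hat P)$, since
$$\hat Q=\hat PF+P\hat F,\qquad \hat K=e_1^\top\sum_{i=0}^{n-2}F^i\hat FF^{n-2-i}.$$
Moving from $\Sigma_0$ by $\varepsilon\neq0$ in this direction gives a system equivalent to
$$\dot x=(F+\varepsilon\hat F)x,\qquad \hat P\hat Fx=0,\qquad z=(K+\varepsilon\hat K)x. \tag{4}$$
The map $g$ is affine and vanishes on $Y$, so it vanishes on $\Sigma_0+T$. Also $h\ne0$ near $\Sigma_0$. Hence the perturbed system fails the test for small $\varepsilon$, and (4) is not partially observable.

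Choose a basis $b_1,\dots,b_n$ such that $b_1,\dots,b_j$ span $V_j=\ker F^j$ for each $j$. Define
$$T_j=\{(\hat F,\hat P)\in T:\hat FV_j=0\},\qquad U_j=\{\hat Fb_{j+1}:(\hat F,\hat P)\in T_j\}.$$
Then $\dim T=\dim T_n+\sum_{j=0}^{n-1}\dim U_j$. We claim that
$$\hat P\hat Fb_{j+1}=0\quad\text{for all }(\hat F,\hat P)\in T_j,\ \ 0\le j<n. \tag{5}$$

Suppose not. Then the unobservable subspace of $(\hat P\hat F,F)$ is $V_j$. For small $\varepsilon$, the unobservable subspace of $(\hat P\hat F,F+\varepsilon\hat F)$ has dimension at most $j$ and contains $V_j$, so it equals $V_j$. Both $K$ and $\hat K$ vanish on $V_j$. Thus (4) is partially observable, a contradiction.

The elements of $T_n$ have the form $(0,\hat P_0)$. Adding one of them to an element of $T_j$ and using (5) gives $\hat P_0U_j=0$. With $a=\max_j\dim U_j$, it follows that $\dim T_n\le n(n-a)$. Therefore $\dim T\le n(n-a)+na=n^2$.

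*Upper bound.* For each $l,j\in\{1,\dots,n\}$, take the equations (2) with the $j$th coordinates of $x_2,\dots,x_l$ set to zero. Require that they imply $Kx_l=0$ for all $\lambda\in\bar{\mathbb C}^+$. This is an invariant rank condition with $l(n-1)+1\le n^2-n+1$ columns. Partially detectable systems satisfy it by Lemma 1.

For any other system, take a shortest chain with $Kx_l\ne0$ at some $\lambda\in\bar{\mathbb C}^+$. Then $l\le n$, $x_1\ne0$, and $Kx_i=0$ for $i<l$. Choose $j$ with $e_j^\top x_1\ne0$, and divide $x(\tau)$ by $e_j^\top x(\tau)$ modulo $\tau^l$. The result is a chain of the restricted form, and $Kx_l$ has only been multiplied by a nonzero number. So the test is exact over $\mathbb C$.

Over $\mathbb R$, first impose these conditions for real $\lambda\ge0$. If they hold, $K$ vanishes on the underdetermined block of the quasi-Kronecker form [1, proof of Lem. 4]. A remaining violation then comes from a Jordan chain of a real matrix at a nonreal eigenvalue, which has length at most $n/2$. It suffices to add the complex conditions with $l\le n/2$, split into real and imaginary parts. Their size is at most $n^2-n+4$. ∎

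### B. Higher degree

A monomial of degree $\delta$ involves at most $\delta$ equations of the system. We will add an equation that removes the undetectable mode, in such a way that no $\delta$ equations together reveal the change. The next lemma provides this equation. Its proof compares successive dimensions, as in the theory of secant varieties [11].

Let $\mathrm{Gr}$ be the Grassmannian of $n$-dimensional subspaces of $\mathbb C^{2n}$, which has dimension $n^2$. Real subspaces are identified with their complexifications.

**Lemma 3.** *Let $2\le\delta\le n$. Let $\mathcal Y$ be a set of $n$-dimensional subspaces of $\mathbb F^{2n}$ whose Zariski closure $\mathcal F\subseteq\mathrm{Gr}$ is irreducible of codimension $c<\binom{n-\delta+2}{2}$. Then there are $R\in\mathcal Y$ and $q\in\mathbb F^{2n}\setminus R$ such that $q$ and any $\delta-1$ vectors of $R$ lie in a common member of $\mathcal F$.*

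*Proof.* Let $I_j=\{(R,w):R\in\mathcal F,\ w\in R^j\}$, and let $Z_j\subseteq(\mathbb C^{2n})^j$ be its projection. The set $I_j$ is irreducible, being a vector bundle over $\mathcal F$. Since $\mathcal F$ is projective, $Z_j$ is closed and irreducible.

Put $a_j=\dim Z_{j+1}-\dim Z_j$. The fiber $Z(w)$ of $Z_{j+1}\to Z_j$ is the union of the members of $\mathcal F$ that contain all entries of $w$.

By generic smoothness, for generic $(R,w)\in I_j$ the set $Z(w)$ is smooth of dimension $a_j$ at a generic point of $R$. So exactly one irreducible component $W(R,w)$ of $Z(w)$ contains $R$, and it has dimension $a_j$.

If $w'$ arises from $w$ by inserting a generic vector of $R$, then $Z(w')\subseteq Z(w)$, and hence
$$W(R,w')\subseteq W(R,w). \tag{6}$$
Thus $2n\ge a_0\ge a_1\ge\dots\ge n$. A generic element of $Z_n$ determines $R$, so $\dim Z_n=2n^2-c$. This gives
$$\sum_{j=0}^{n-1}(2n-a_j)=c. \tag{7}$$

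There is an index $j\ge\delta-2$ with $a_j=a_{j+1}>n$. Otherwise the sequence would decrease strictly from index $\delta-2$ until it reached $n$. Then $2n-a_j\ge j-\delta+2$ for $\delta-2\le j<n$, and (7) would give $c\ge\binom{n-\delta+2}2$.

For this $j$, the inclusion (6) is an equality. So deleting one entry of a generic $(j+1)$-tuple and inserting a new generic vector of $R$ leaves the component unchanged. Exchanging the entries one at a time, we obtain $W(R,w)=W(R,w')$ for generic $(R,w,w')$ with $w,w'\in R^{j+1}$.

The pairs $(R,w)$ with $R\in\mathcal Y$ and $w$ defined over $\mathbb F$ are Zariski dense in $I_{j+1}$. Fix a generic one and put $W=W(R,w)$. Then $W\subseteq Z(w')$ for generic $w'\in R^{j+1}$. Since $Z_{j+2}$ is closed, this holds for all $w'\in R^{j+1}$. As $j+1\ge\delta-1$, every $q\in W\setminus R$ has the required property. Such a $q$ exists because $\dim W>n$.

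If $\mathbb F=\mathbb R$, then $Z(w)$ is invariant under conjugation and smooth at a real point of $R$. Its real points nearby form a manifold of dimension $\dim W>n$ inside $W$. So $q$ can be chosen real. ∎

The bound on $c$ is sharp for $\delta=2$. The Lagrangian subspaces of a symplectic form have codimension $\binom n2$, and no such $q$ exists for them.

**Theorem 2.** *Let $m>n$ and $2\le\delta\le n$. Over $\mathbb R$ or $\mathbb C$, every valid invariant test of degree $\delta$ has size*
$$s\ \ge\ \binom{n-\delta+2}{2}-2n+2 .$$

*Proof.* Fix $C=0$ and $K=e_n^\top$. Let $X$ consist of the systems with
$$\begin{bmatrix}E&A\end{bmatrix}=\begin{bmatrix}I_n&F\\0&0\end{bmatrix},\qquad F\text{ regular nilpotent},\quad e_n^\top F=0.$$
The last condition prescribes the hyperplane $\operatorname{im}F$, so $\dim X=n^2-n-(n-1)=(n-1)^2$. In these systems $z$ can be a nonzero constant, so they all fail the test.

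Apply Lemma 2, and let $R(F)$ be the row space of $[\,I\ \ F\,]$. Let $\mathcal F$ be a component of largest dimension of the Zariski closure of $\{R(F):F\in Y\}$. Let $\mathcal Y$ consist of those row spaces that lie in $\mathcal F$. The codimension of $\mathcal F$ is at most
$$n^2-(n-1)^2+s-1=s+2n-2.$$
If the asserted bound is false, Lemma 3 yields $F\in Y$ and a row $q=[\,q_E\ \ q_A\,]\notin R(F)$.

Regard $g$ as a polynomial map in the $m$ rows of $[\,E\ \ A\,]$. For a system in $Y$, invariance gives $g(SE,SA)=0$ for all invertible $S$, and hence for all $S$. So $g$ vanishes whenever all rows lie in one member of $\mathcal Y$. By Zariski density, it vanishes whenever all rows lie in one member of $\mathcal F$.

Scaling the rows separately shows that the same holds for each multihomogeneous component of $g$. Such a component depends on at most $\delta$ rows. It therefore vanishes as soon as those rows lie in one member of $\mathcal F$.

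Now take the system belonging to $F$ and replace its row $n+1$ by $\varepsilon q$. By Lemma 3, any $\delta$ rows of the new system lie in a member of $\mathcal F$, so $g=0$. For small $\varepsilon\ne0$ we still have $h\ne0$. Hence the new system fails the test.

However, its solutions satisfy $\dot x=Fx$ and $(q_EF-q_A)x=0$, where $q_EF-q_A\ne0$ because $q\notin R(F)$. They lie in a proper $F$-invariant subspace, hence in $\ker F^{n-1}=\operatorname{im}F=\ker K$. So the system is partially observable, contradicting validity. ∎

**Remark 1.** A characterization of the systems that admit a generalized functional observer is left open in [1]. The lower bounds of Theorems 1 and 2 also apply, under the same hypotheses, to tests for that property. Indeed, the systems in $X$ have no such observer by [1, Thm. 2]. The only systems that the proofs need to pass have $z=0$ along all solutions, and for these $\hat z=0$ is an observer.

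### C. Degree $n$

The quadratic lower bound cannot extend to $\delta=n$.

**Theorem 3.** *For every $m$ there is an exact invariant test of degree $n$ whose size is $2$ over $\mathbb C$, and hence at most $4$ over $\mathbb R$.*

*Proof.* For $0\le j\le\rho\le n$, let $G_{\rho j}$ be the single column that lists

- all coefficients in $\tau$ of the minors of order $\rho+1$ of $\Pi(\tau)$, and
- the coefficients of $\tau^0,\dots,\tau^{j-1}$ in its minors of order $\rho$.

Let $H_{\rho j}$ be the corresponding list for $\begin{bmatrix}\Pi\\K\end{bmatrix}$, and take $\theta=\lambda\in\bar{\mathbb C}^+$. These conditions have degree $n$, and they are invariant by the Cauchy–Binet formula.

Fix $\lambda$. Let $U\Pi V$ be the Smith form of $\Pi$ over $\mathbb C[[\tau]]$, with nonzero diagonal entries $\tau^{a_1},\dots,\tau^{a_\rho}$. All chains at $\lambda$ satisfy $Kx_l=0$ exactly when the $i$th column of $KV$ is divisible by $\tau^{a_i}$ for $i\le\rho$ and is zero for $i>\rho$.

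In that case the rows of $K$ lie in the row module of $\Pi$. Appending $K$ then changes no ideal of minors, so all the conditions hold at $\lambda$.

Otherwise, appending $K$ creates either a nonzero minor of order $\rho+1$, or a minor of order $\rho$ not divisible by $\tau^j$, where $j=\sum_i a_i\le\rho$. Then $G_{\rho j}=0$ and $H_{\rho j}\ne0$. Lemma 1 completes the proof. ∎

This test may have exponentially many rows. Its purpose is to show where the lower bound must end.

## IV. The particular case of state space systems

We now consider tests that need only handle $E=I_n$, and we assume no invariance. The lower bound rests on the fact that few lines preserve a characteristic polynomial. For $F\in\mathbb C^{\nu\times\nu}$, put
$$\mathcal L(F)=\{P\in\mathbb C^{\nu\times\nu}:\ \chi_{F+\varepsilon P}=\chi_F\ \text{ for all }\varepsilon\in\mathbb C\}.$$

The following nonlinear counterpart of Gerstenhaber's theorem [12] is known [13], [14]. For completeness we give a proof, adapted from the isotropy argument of Laumon [15] and Ginzburg [16].

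**Lemma 4.** *If $F$ is similar to a companion matrix, then $\dim\mathcal L(F)\le\nu(\nu-1)/2$.*

*Proof.* The set $\mathcal L(F)$ is defined by equations that are homogeneous in $P$ and polynomial in $F$. Its dimension is therefore upper semicontinuous in $F$. It is also unchanged by similarity and by nonzero scaling of $F$. The companion matrix of $\mu F$ tends to $J$ as $\mu\to0$, so we may assume $F=J$.

Let $S$ be the smooth locus of a component of $\mathcal L(J)$, and write $M=J+\varepsilon P$ for $P\in S$. Where $M$ is regular nilpotent, the spaces $\ker M^i$ form a complete flag. This defines a rational map from $S\times\mathbb P^1$ to the flag variety.

A rational map from a smooth variety to a projective variety is regular outside a closed set of codimension at least two. That set projects to a proper closed subset of $S$, which we remove.

Locally on $S\times\mathbb P^1$, the flag is now spanned by the leading columns of an invertible holomorphic matrix $T(P,\varepsilon)$. This matrix is unique up to an upper triangular right factor $\Lambda$. For finite $\varepsilon$, the matrix $T^{-1}MT$ is strictly upper triangular by continuity. Define a one-form on $S$ by
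$$\alpha_\varepsilon=\operatorname{tr}\big(M\,\mathrm dT\,T^{-1}\big),$$
where $\mathrm d$ acts on $P$ only. Replacing $T$ by $T\Lambda$ adds $\operatorname{tr}(T^{-1}MT\,\mathrm d\Lambda\,\Lambda^{-1})=0$, so $\alpha_\varepsilon$ is well defined.

The form $\alpha_\varepsilon$ is entire in $\varepsilon$. It is $O(\varepsilon)$ at infinity, because $T$ can be chosen holomorphic and invertible there. Hence $\alpha_\varepsilon$ and $\mathrm d\alpha_\varepsilon$ are affine in $\varepsilon$.

Near $\varepsilon=0$, choose $T=[\,M^{\nu-1}e_\nu\ \cdots\ Me_\nu\ \ e_\nu\,]$. Then $MT=TJ$ and $T=I+\varepsilon\,\Xi(P)+O(\varepsilon^2)$, where $\Xi$ is linear and $P=[\Xi(P),J]$ on $S$. Thus $\alpha_\varepsilon=\operatorname{tr}(JT^{-1}\mathrm dT)$. For tangent vectors $Q,Q'$ at a point of $S$ we get
$$\mathrm d\alpha_\varepsilon(Q,Q')=-\varepsilon^2\operatorname{tr}\big(J[\Xi(Q),\Xi(Q')]\big)+O(\varepsilon^3).$$
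The left side is affine in $\varepsilon$, so the trace vanishes.

The radical of the skew form $(\Xi_1,\Xi_2)\mapsto\operatorname{tr}(J[\Xi_1,\Xi_2])$ is the centralizer of $J$, which has dimension $\nu$. The quotient is a symplectic space of dimension $\nu^2-\nu$. Since $Q=[\Xi(Q),J]$, the map $\Xi$ embeds the tangent space of $S$ in this quotient, and the image is isotropic. Hence $\dim S\le(\nu^2-\nu)/2$. ∎

**Theorem 4.** *Let $\mathbb F=\mathbb C$, $E=I_n$, $p\ge1$ and $1\le\delta<n$. Every valid test of degree $\delta$ has size*
$$s\ \ge\ 1+\frac{(n-\delta)^2}{6\delta}.$$
*There is an exact test of degree $\delta$ and size $n\lceil n/\delta\rceil+1$.*

*Proof. Step 1: a family of systems.* Put $l=\lceil(n-\delta)/3\rceil$ and $\nu=n+1-l$, so that $1\le l\le\nu$ and $\nu\ge2$. Partition $F\in\mathbb C^{\nu\times\nu}$ as
$$F=\begin{bmatrix}f_{11}&f_{12}\\f_{21}&F_{22}\end{bmatrix}$$
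with $f_{11}$ scalar. With $\xi\in\mathbb C^l$ and $\eta\in\mathbb C^{\nu-1}$, consider
$$\dot\xi=J\xi,\qquad\dot\eta=f_{21}\xi_1+F_{22}\eta,\qquad y=e_1^\top J\xi-f_{11}\xi_1-f_{12}\eta,\qquad z=\xi_l. \tag{8}$$
This system has order $n$, and its coefficients are affine in $F$.

Here $\xi_1$ is a polynomial in $t$ of degree less than $l$, and $z$ is its derivative of order $l-1$. The equation $y=0$ says that $w=(\xi_1,\eta)$ solves $\dot w=Fw$. So a solution with $y=0$ and $z\neq0$ exists exactly when $\dot w=Fw$ has a solution whose first entry is a polynomial of degree $l-1$. Such an entry is annihilated by $\chi_F(\mathrm d/\mathrm dt)$, which forces $\tau^l\mid\chi_F$. Therefore
$$\text{system (8) fails the test}\quad\Longrightarrow\quad\tau^l\mid\chi_F. \tag{9}$$

Let $X$ be the set of $F$ that are similar to a companion matrix and satisfy $\det F_{22}\ne0$ and $\tau^l\mid\chi_F$. A generic regular nilpotent matrix belongs to $X$, since for it $\det F_{22}=\pm(F^{\nu-1})_{11}\neq0$. So $X$ is nonempty and is defined by $l$ equations in an open set. This gives $\dim X\ge\nu^2-l$.

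For $F\in X$, the kernel of $F$ is spanned by a vector with nonzero first entry, and this vector starts a Jordan chain of length $l$. The chain gives a solution of (8) with $y=0$ and $z$ a nonzero constant. Thus every member of $X$ fails the test.

*Step 2: many lines stay among the failing systems.* Apply Lemma 2, and let $F_0$ be a smooth point of $Y$ on a component of largest dimension. Near $F_0$, the set $Y$ is defined by holomorphic functions $\varphi_1,\dots,\varphi_c$ with independent differentials, where $c\le l+s-1$.

Require of a direction $P$ that
$$\varphi_i(F_0+\varepsilon P)=O(\varepsilon^{\delta+1}),\qquad i=1,\dots,c. \tag{10}$$
These are $\delta c$ homogeneous polynomial equations in $P$.

The entries of $g$ vanish on $Y$, so locally they lie in the ideal generated by the $\varphi_i$. Hence (10) gives $g(F_0+\varepsilon P)=O(\varepsilon^{\delta+1})$. Since $g$ has degree at most $\delta$, it vanishes on the whole line. For small $\varepsilon$ we also have $h\ne0$, so the corresponding systems fail the test. By (9), $\tau^l$ divides $\chi_{F_0+\varepsilon P}$ for small $\varepsilon$, and therefore for all $\varepsilon$.

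*Step 3: counting equations.* Add to (10) the requirement that the coefficient of $\tau^i\varepsilon^j$ in $\chi_{F_0+\varepsilon P}$ vanish for $l\le i<\nu$ and $1\le j\le\nu-i$. These are $\binom{\nu-l+1}2$ further homogeneous equations. By Step 2, all common solutions lie in $\mathcal L(F_0)$.

Over $\mathbb C$, the codimension of a set defined by homogeneous equations is at most the number of equations. Lemma 4 thus yields
$$\delta(l+s-1)+\binom{\nu-l+1}{2}\ \ge\ \binom{\nu+1}2 .$$
Substituting $\nu=n+1-l$ gives
$$\delta(s-1)\ \ge\ \frac{3l\,\big(2(n-\delta)+3-3l\big)}{6}\ \ge\ \frac{(n-\delta)^2}{6},$$
where the last step uses $n-\delta\le3l\le n-\delta+2$.

*Step 4: the upper bound.* Put $b=\lceil n/\delta\rceil$ and $A_\lambda=\lambda I-A$. Let $G$ be the coefficient matrix of the following equations in $v=(v_1,\dots,v_b)\in\mathbb C^{nb}$:
$$v_{i+1}=A_\lambda^\delta v_i\ \ (i<b),\qquad A_\lambda^\delta v_b=0,\qquad CA_\lambda^jv_i=0\ \ (0\le j<\delta,\ i\le b).$$
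Let $Hv=Kv_1$ and $\theta=\lambda\in\bar{\mathbb C}^+$. The entries have degree at most $\delta$.

The vectors $v_1$ that occur in $\ker G$ are exactly the unobservable vectors in $\ker A_\lambda^n$. These are the last vectors of the chains at $\lambda$, so the test is exact by Lemma 1. ∎

**Remark 2.** Step 4 interpolates between the two tests of [1], and the theorem shows that this interpolation is optimal up to a constant factor for $\delta\le(1-\gamma)n$. The lower bound also holds for every valid complex test for descriptor systems with $m\ge n$ and $p\ge1$, invariant or not, because such a test must handle (8).

## V. Numerical illustration

Take $\mathbb F=\mathbb C$, $n=100$ and $p=r=1$. The table gives the intervals in which Theorems 1–4 place the least size of an exact test. The linear test of [1] has size $10001$.

| Degree $\delta$ | Descriptor systems, $m=200$, invariant tests | State space systems, all tests |
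|---|---|---|
| 1 | 9901 to 9902 | 1635 to 9902 |
| 2 | 4752 to 9902 | 802 to 5001 |
| 10 | 3988 to 9902 | 136 to 1001 |
| 50 | 1128 to 9902 | 10 to 201 |
| 100 | at most 2 | at most 2 |

At degrees 10 and 50, the lower bound for descriptor systems exceeds the upper bound for state space systems.

## VI. Conclusion

The $n^2$ columns in the criterion of [1] are essentially unavoidable. For systems with at least $2n$ equations, a linear test of the form (3) can save only $n+O(1)$ in size. An invariant test of degree $o(n)$ can save at most about half. For complex state space systems, degree $\delta\le(1-\gamma)n$ saves a factor of order $\delta$ and no more. These bounds concern the form of a criterion, and they do not restrict adaptive algorithms such as staircase reductions.

Three questions remain open:

- Does Theorem 4 hold for tests that are valid only for real coefficients and may exploit sums of squares?
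- Is the constant $1/2$ in Theorem 2 attained?
- How much can descriptor tests of higher degree gain by giving up invariance?
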